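\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RIP}{{\rm RIP}}
\newcommand{\OMP}{{\rm OMP}}
\newcommand{\supp}{{\rm supp}}

\title{A short proof of instance optimality\\ for orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Xu's theorem that Orthogonal
Matching Pursuit (OMP) is $(q,p)$ instance optimal under a restricted isometry
condition, for $1\le p\le q\le 2$ and $p\ne2$. The hypotheses, the number of
iterations and the constants are those of the original statement. Earlier
proofs control the residual of OMP by an induction over scales. We count the
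iterations with a single integral instead.
\end{abstract}

\section{Introduction}

Let $x\in\R^N$ be a signal and $1\le k\le N$ an integer. For real $s\ge1$, put
$$
\Sigma_s:=\{v\in\R^N:\#\supp(v)\le s\}.
$$
Keeping $k$ entries of $x$ of largest modulus and setting the others to zero
gives a {\em best $k$-term approximation} $\beta_k(x)$. Its error in $\ell_p$ is
$$
\sigma_k(x)_p:=\|x-\beta_k(x)\|_p .
$$

In compressed sensing one observes $y=\Phi x+e$, where $\Phi$ is an $n\times N$
matrix and $e$ is noise, and a decoder $\Delta$ estimates $x$ from $y$. The
benchmark studied by Cohen, Dahmen and DeVore \cite{cdd1} is {\em $(q,p)$
instance optimality} of order $k$:
$$
\|x-\Delta(\Phi x)\|_q\le C\,\frac{\sigma_k(x)_p}{k^{1/p-1/q}}
\qquad\text{for all }x\in\R^N.
$$

Our assumptions on $\Phi$ involve the Restricted Isometry Property (RIP) of
Cand\`es and Tao \cite{ct}. Let $\delta_s$ be the least number such that
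$$
(1-\delta_s)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta_s)\|v\|_2^2
\qquad\text{for all }v\in\Sigma_s,
$$
and write $\RIP(s,\delta)$ for the condition $\delta_s<\delta$.

For $\ell_1$ minimization, Cand\`es \cite{candes} obtained $(2,1)$ instance
optimality from $\RIP(2k,\sqrt2-1)$. For the decoder $\OMP_M$ of Algorithm
\ref{alg}, the basic result is due to Zhang \cite{zhang}: under RIP, the residual
after $O(k)$ iterations is at most a constant times that of any $k$-sparse
vector. Zhang's proof sorts the coefficients not yet found into dyadic blocks
and inducts on their number, as do the versions in \cite{fr,ws}. The simplest
earlier proof we know is that of Cohen, Dahmen and DeVore \cite{cdd2}. It passes
between sparsity levels at which the best approximation error drops by a fixed
factor, bounds the number of missed indices at each level, and treats two cases
separately.

Xu \cite{xu} quoted Zhang's theorem as the main ingredient for the following
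result. Our purpose is to prove it directly from the definition of OMP.

\begin{thm}\label{th:main}
Let $1\le p\le q\le2$, $p\neq2$ and $0<\delta\le1$. Put
$\alpha:=\lceil16+15\delta\rceil$ and $L:=k(N/k)^{2-2/p}$. Assume that $\Phi$
satisfies $\RIP(L,\delta)$ and
\begin{equation}\label{eq:rip}
\delta_k+(1+\delta)\delta_{\alpha k}\le\delta .
\end{equation}
If $x\in\R^N$, $\|e\|_2\le\epsilon$ and $x^*:=\OMP_{2(\alpha-1)k}(\Phi x+e)$, then
$$
\|x^*-x\|_q\le C_0\frac{\sigma_k(x)_p}{k^{1/p-1/q}}+C_1k^{1/q-1/2}\epsilon,
$$
where $C_1=(2\alpha)^{1/q-1/2}\bigl(2(1+\delta)(\sqrt{11+20\delta}+1)+1\bigr)$
and $C_0=1+C_1+(2\alpha)^{1/q-1/2}$.
\end{thm}

\begin{algorithm}
\caption{$\OMP_M(y)$}\label{alg}
\begin{algorithmic}
\STATE Start from $\Lambda^0=\emptyset$, $c^0=0$, $r^0=y$.
\FOR{$\ell=0,\dots,M-1$}
\STATE Compute $h^\ell=\Phi^Tr^\ell$ and choose any $j$ that maximizes $|h^\ell_j|$.
\STATE Put $\Lambda^{\ell+1}=\Lambda^\ell\cup\{j\}$.
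\STATE Let $c^{\ell+1}$ minimize $\|y-\Phi c\|_2$ subject to
$\supp(c)\subset\Lambda^{\ell+1}$.
\STATE Put $r^{\ell+1}=y-\Phi c^{\ell+1}$.
\ENDFOR
\STATE Return $c^M$.
\end{algorithmic}
\end{algorithm}

When $p=1$ we have $L=k$, and (\ref{eq:rip}) already implies $\RIP(L,\delta)$.
This gives the following special case.

\begin{cor}
With $\delta$ and $\alpha$ as above, (\ref{eq:rip}) implies that every $x$ satisfies
$$
\|\OMP_{2(\alpha-1)k}(\Phi x)-x\|_2\le
\bigl(2(1+\delta)(\sqrt{11+20\delta}+1)+3\bigr)\frac{\sigma_k(x)_1}{\sqrt k}.
$$
\end{cor}

\begin{remark}
We start from the same two facts about one iteration as \cite{ssz},
\cite[Lemma A.3]{zhang} and \cite[Lemma 2.2]{cdd2}, namely (\ref{eq:gain}) and the
identity in (\ref{eq:gap}) below. The usual next step is the Cauchy--Schwarz
inequality, which gives geometric decay at a rate depending on the number of
missed indices. Geometric decay alone does not end after $O(k)$ steps, so the
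arguments of \cite{zhang,cdd2} must also control that number. We omit the
Cauchy--Schwarz step and keep one term for each coefficient. After an
integration, every coefficient accounts for the same number of iterations,
whatever its size. We never need to know which indices have been found.
\end{remark}

\begin{remark}
The argument in \cite{xu} applies Zhang's theorem to a $2k$-sparse vector. It
therefore uses $\delta_{2k}+(1+\delta)\delta_{2\alpha k}\le\delta$, which is
stronger than the stated hypothesis (\ref{eq:rip}). We prove the theorem as
stated. This is the only reason for Lemma \ref{le:double}, which can be dropped
under the stronger condition.
\end{remark}

For $p=q=2$, Xu proved instance optimality in probability
\cite[Theorem 2]{xu}. Our argument also gives this, with the factor
$1+\sqrt{11+20\delta}$ in the constant replaced by $2$.

\begin{thm}\label{th:prob}
Let $\delta$ and $\alpha$ be as in Theorem \ref{th:main}. Let $\Phi$ be a random
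matrix that satisfies (\ref{eq:rip}) with probability at least $1-\epsilon$.
Assume that, for each fixed $u$, we have $\|\Phi u\|_2^2\le C\|u\|_2^2$ with
probability at least $1-\epsilon$. Then, for each fixed $x$, with probability at
least $1-2\epsilon$,
$$
\|\OMP_{(\alpha-1)k}(\Phi x)-x\|_2\le
\bigl(1+2\sqrt{C(1+\delta)}\bigr)\sigma_k(x)_2 .
$$
\end{thm}

\section{The proofs of Theorems \ref{th:main} and \ref{th:prob}}

We begin with the estimate that replaces Zhang's theorem.

\begin{thm}\label{th:res}
Let $s,M$ be positive integers and $a,b>0$. Assume that the columns $\phi_j$ of
$\Phi$ satisfy $\|\phi_j\|_2^2\le b$, and that $\|\Phi v\|_2^2\ge a\|v\|_2^2$ on
$\Sigma_{M+s}$. If $M>4sb/a$, then for all $y\in\R^n$ and $z\in\Sigma_s$,
$$
\|y-\Phi\,\OMP_M(y)\|_2\le\|y-\Phi z\|_2 .
$$
\end{thm}

\begin{proof}
Put $g_\ell:=\|r^\ell\|_2^2-\|y-\Phi z\|_2^2$ and
$\mu_\ell:=\|h^\ell\|_\infty$. Let $\ell<M$. If $j$ is the index chosen at step
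$\ell$, then $\|r^{\ell+1}\|_2\le\|r^\ell-b^{-1}h^\ell_j\phi_j\|_2$. Squaring gives
\begin{equation}\label{eq:gain}
\mu_\ell^2\le b\,(g_\ell-g_{\ell+1}).
\end{equation}
The vector $h^\ell$ vanishes on $\Lambda^\ell$ by the normal equations, and
$c^\ell$ vanishes off $\Lambda^\ell$. Since $y-\Phi z=r^\ell-\Phi(z-c^\ell)$ and
$z-c^\ell\in\Sigma_{M+s}$,
\begin{equation}\label{eq:gap}
g_\ell=2\langle h^\ell,z-c^\ell\rangle-\|\Phi(z-c^\ell)\|_2^2
\le\sum_{i\notin\Lambda^\ell}\bigl(2\mu_\ell|z_i|-az_i^2\bigr)\le F(\mu_\ell),
\end{equation}
where
$$
F(t):=\sum_{i\in\supp(z)}\max\{2t|z_i|-az_i^2,\,0\}.
$$
The function $F$ is nondecreasing, and $F(0)=0$.

Suppose that $g_M>0$. Then, for all $\ell<M$, we have $g_\ell>0$ by
(\ref{eq:gain}) and hence $\mu_\ell>0$ by (\ref{eq:gap}). For every $t>0$,
\begin{equation}\label{eq:level}
\sum_{\ell<M:\ \mu_\ell\le t}\mu_\ell^2\le bF(t).
\end{equation}
Indeed, if the sum is not empty and $\ell_0$ is its first index, then
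(\ref{eq:gain}) and (\ref{eq:gap}) bound it by
$b(g_{\ell_0}-g_M)\le bF(\mu_{\ell_0})\le bF(t)$.

Multiply (\ref{eq:level}) by $2t^{-3}$ and integrate over $t>0$. Each $\ell$
contributes $\mu_\ell^2\int_{\mu_\ell}^\infty2t^{-3}\,dt=1$ to the left side, so
$$
M\le b\sum_{i\in\supp(z)}\int_{a|z_i|/2}^\infty
\Bigl(\frac{4|z_i|}{t^2}-\frac{2az_i^2}{t^3}\Bigr)dt
=b\sum_{i\in\supp(z)}\Bigl(\frac8a-\frac4a\Bigr)\le\frac{4sb}{a}.
$$
This contradicts the assumption on $M$. Hence $g_M\le0$.
\end{proof}

\begin{remark}
The iteration counts in \cite{zhang,sgjn} contain an additional logarithm of a
restricted condition number, which Zhang \cite[Section III]{zhang} conjectured
to be necessary. Theorem \ref{th:res} shows that it is not needed for least
squares. Axiotis and Sviridenko \cite{as} obtained sparsity linear in the
condition number with a different algorithm. We are not aware of an earlier
bound of this kind for OMP.
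\end{remark}

Two averaging lemmas carry the RIP inequalities beyond the sparsity at which
they are assumed. The first is an instance of Maurey's empirical method
\cite{pisier}; see \cite{oliveira,rz} for similar uses of it.

\begin{lem}\label{le:tail}
Let $\Phi$ satisfy $\RIP(L,\delta)$ for a real number $L\ge1$. If
$\|u\|_2\le\tau$ and $\|u\|_1\le\sqrt L\,\tau$, then
$\|\Phi u\|_2\le\sqrt{2(1+\delta)}\,\tau$.
\end{lem}

\begin{proof}
Assume $u\ne0$. Pick an index $i$ with probability $|u_i|/\|u\|_1$, and let $Y$
have the entry ${\rm sign}(u_i)\|u\|_1$ at $i$ and zeros elsewhere. Let $Z$ be
the mean of $m:=\lfloor L\rfloor$ independent copies of $Y$. Then
$Z\in\Sigma_L$, $\E Z=u$, and
$$
\E\|Z\|_2^2=\frac{(m-1)\|u\|_2^2+\|u\|_1^2}{m}
\le\frac{m-1+L}{m}\,\tau^2\le2\tau^2 .
$$
By convexity, $\|\Phi u\|_2^2\le\E\|\Phi Z\|_2^2\le2(1+\delta)\tau^2$.
\end{proof}

\begin{lem}\label{le:double}
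Let $\alpha\ge2$ be an integer. If $\|\Phi v\|_2^2\ge a\|v\|_2^2$ on
$\Sigma_{\alpha k}$ and $\|\Phi v\|_2^2\le2a\|v\|_2^2$ on $\Sigma_k$, then
$(\alpha-1)\|\Phi v\|_2^2\ge a\|v\|_2^2$ on $\Sigma_{2(\alpha-1)k}$.
\end{lem}

\begin{proof}
Put $d:=2\alpha-2$ and write $v=v^1+\dots+v^d$, where the $v^i\in\Sigma_k$ have
disjoint supports. Average the inequality
$\|\sum_{i\in S}\Phi v^i\|_2^2\ge a\sum_{i\in S}\|v^i\|_2^2$ over all
$S\subset\{1,\dots,d\}$ of size $\alpha$. An index lies in a fraction $\alpha/d$
of these sets, and a pair of distinct indices in a fraction
$\frac{\alpha(\alpha-1)}{d(d-1)}$. Expanding the square and multiplying by
$d(d-1)/\alpha$, we get
$$
(\alpha-1)\|\Phi v\|_2^2+(d-\alpha)\sum_{i=1}^d\|\Phi v^i\|_2^2
\ge(d-1)\,a\|v\|_2^2 .
$$
The sum is at most $2a\|v\|_2^2$, and $(d-1)-2(d-\alpha)=1$.
\end{proof}

From now on, $a:=1-\delta_{\alpha k}$ and $b:=1+\delta_k$. Condition
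(\ref{eq:rip}) says exactly that $b\le(1+\delta)a$. Thus $a>0$ and
\begin{equation}\label{eq:ab}
1/a\le b/a\le1+\delta\le2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $y:=\Phi x+e$, $z:=\beta_{2k}(x)$ (so $z=x$ if $2k\ge N$) and $u:=x-z$.
Write $\sigma:=\sigma_k(x)_p$ and $\tau:=\sigma k^{1/2-1/p}$.

No entry of $u$ is larger in modulus than an entry of $x$ of rank
$k+1,\dots,2k$, so $\|u\|_\infty\le\sigma k^{-1/p}$. Also $\|u\|_p\le\sigma$.
The inequality $\|u\|_t^t\le\|u\|_p^p\|u\|_\infty^{t-p}$ for $t=q,2$ and
H\"older's inequality give
\begin{equation}\label{eq:u}
\|u\|_q\le\sigma k^{1/q-1/p},\qquad \|u\|_2\le\tau,\qquad
\|u\|_1\le N^{1-1/p}\sigma=\sqrt L\,\tau .
\end{equation}
By Lemma \ref{le:tail},
$$
\eta:=\|y-\Phi z\|_2=\|\Phi u+e\|_2\le\sqrt{2(1+\delta)}\,(\tau+\epsilon).
$$

Let $m:=(\alpha-2)k$ and $M:=2(\alpha-1)k$, so that $x^*=c^M$. We have
$m+2k=\alpha k$ and $m>8(1+\delta)k\ge8kb/a$. Theorem \ref{th:res}, with $s=2k$
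and $m$ iterations, gives $\|r^m\|_2\le\eta$. Consequently
$$
\|\Phi(c^m-z)\|_2\le2\eta\qquad\text{and}\qquad\|\Phi(x^*-c^m)\|_2\le\eta .
$$
The first bound is the triangle inequality. The second holds because $x^*-c^m$
is supported in $\Lambda^M$, so that $r^m=r^M+\Phi(x^*-c^m)$ is an orthogonal
decomposition. Apply the RIP to $c^m-z\in\Sigma_{\alpha k}$ and Lemma
\ref{le:double} to $x^*-c^m\in\Sigma_M$. In view of (\ref{eq:ab}),
\begin{equation}\label{eq:l2}
\|x^*-z\|_2\le\frac{2+\sqrt{\alpha-1}}{\sqrt a}\,\eta\le D(\tau+\epsilon),
\qquad D:=\sqrt2\,(1+\delta)(2+\sqrt{\alpha-1}).
\end{equation}

To compare constants, put $R:=\sqrt{11+20\delta}$. Then
$2(\alpha-1)\le32+30\delta\le3R^2$ and $(2-\sqrt3)R>0.88>2\sqrt2-2$. Hence
$$
D\le(1+\delta)(2\sqrt2+\sqrt3R)\le2(1+\delta)(R+1),
$$
and so $(2\alpha)^{1/q-1/2}D\le C_1$. Finally, $x^*-z\in\Sigma_{2\alpha k}$.
H\"older's inequality, (\ref{eq:u}) and (\ref{eq:l2}) yield
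\begin{align*}
\|x^*-x\|_q&\le\|u\|_q+(2\alpha k)^{1/q-1/2}\|x^*-z\|_2\\
&\le(1+C_1)\,\sigma k^{1/q-1/p}+C_1k^{1/q-1/2}\epsilon .
\end{align*}
Since $1+C_1\le C_0$, the theorem is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prob}]
Put $z:=\beta_k(x)$ and $x^*:=\OMP_{(\alpha-1)k}(\Phi x)$. With probability at
least $1-2\epsilon$, both (\ref{eq:rip}) and
$\|\Phi(x-z)\|_2\le\sqrt C\,\sigma_k(x)_2$ hold. On this event Theorem
\ref{th:res} applies with $s=k$ and $M=(\alpha-1)k>4(1+\delta)k$, and gives
$\|\Phi(x-x^*)\|_2\le\|\Phi(x-z)\|_2$. As $x^*-z\in\Sigma_{\alpha k}$,
$$
\|x^*-z\|_2\le\sqrt{1+\delta}\,\|\Phi(x^*-z)\|_2
\le2\sqrt{C(1+\delta)}\,\sigma_k(x)_2 .
$$
It remains to add $\|x-z\|_2=\sigma_k(x)_2$.
\end{proof}

\end{document}
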